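# Predictive Ordered Gradient Approach for Distributed Learning with Near-Optimal Uplink Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Sadler and Blum proved that their ordered gradient method converges at the rate $o(1/K)$ on smooth nonconvex losses. Their theorem gives no saving in order over the $M$ uploads per iteration of gradient descent, where $M$ is the number of workers. We give a randomized ordered method that keeps this rate almost surely, under the same assumption and step size, and we bound its uploads. The bound adapts to an unknown low-dimensional part shared by the local losses and to a changing set of exceptional workers. It recovers the best known $\sqrt M$-type bounds up to logarithms, and its leading term is optimal up to logarithms among zero-respecting protocols. On some problems it needs an amortized $O(\log^2M)$ uploads per iteration, while every zero-respecting method in which the server selects the workers costs as much as gradient descent.**

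***Index Terms*—communication complexity, nonconvex distributed learning, online prediction, ordered transmissions.**

## I. Introduction

Consider a server and $M\ge2$ workers that solve

$$\min_{\theta\in\mathbb R^d}\mathcal L(\theta),\qquad \mathcal L(\theta)=\sum_{m=1}^M\mathcal L_m(\theta),\tag{1}$$

where worker $m$ holds the differentiable loss $\mathcal L_m$. The sum is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $\Delta=\mathcal L(\theta^0)-\inf\mathcal L$. We count *uploads*, each consisting of one vector in $\mathbb R^d$ sent by one worker. Gradient descent (GD) reaches gradient norm $\epsilon$ with $O(ML\Delta/\epsilon^2)$ uploads.

Lazy aggregation [2] lets a worker stay silent when its gradient has changed little. The ordered gradient (OG) method [1], which builds on [3], lets the largest changes be sent first and stops when the rest must be small. Theorem 1 of [1] shows that $\min_{k\le K}\|\nabla\mathcal L(\theta^k)\|^2=o(1/K)$. Its proof, however, gives the same upload bound as GD.

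Better bounds are known for *polling* methods, in which the server selects the workers that reply. The analysis in [6] of PAGE [5], a successor of SPIDER [4], gives

$$O\Big(M+\big(L+\sqrt M\min\{\delta,\textstyle\sum_mL_m\}\big)\Delta/\epsilon^2\Big).\tag{2}$$

Here $L_m$ is the smoothness constant of $\mathcal L_m$. The dissimilarity $\delta$ is the least number such that $M\sum_m\|\nabla f_m(\theta)-\nabla f_m(\theta')\|^2\le\delta^2\|\theta-\theta'\|^2$ for $f_m=\mathcal L_m-\mathcal L/M$. Local solvers can replace $L$ by another dissimilarity constant, but they keep the term $\sqrt M\delta$ [7]. The factor $\sqrt M$ is necessary for polling in the worst case, even with equal $L_m$ [8]. Related work exploits known groups of workers [6], low rank caused by smoothness in the data [9], and prediction from a worker's own past [10].

We order the workers by the error of a prediction learned from earlier uploads, and call the result the predictive ordered gradient (POG) approach. Suppose that, after removing a shared part of dimension at most $\min\{q,s\}$ and the $s$ largest remaining gradient changes, the other changes have total norm at most $\rho_s\|\theta-\theta'\|$. Without knowing this structure, POG needs, up to logarithms,

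$$M(q+1)+\frac{\Gamma\Delta}{\epsilon^2}\ \text{ uploads},\qquad \Gamma=L+\max_{1\le s\le M}\min\{sL,\sqrt s\,\rho_{s-1}\}.\tag{3}$$

This recovers (2), and $\Gamma$ can be $O(L)$ on problems where polling needs $\Omega(ML\Delta/\epsilon^2)$ uploads. As in [1], every worker computes a gradient in every iteration, timing is ideal, and broadcasts are not counted. The result concerns communication: our general predictor takes exponential computation.

Section II develops POG. Section III proves the convergence rate, the upload bound and a matching lower bound. Section IV gives examples and separates POG from polling and from OG, and Section V concludes. Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $c,C$ are positive absolute constants that may change from line to line.

## II. Predictive Ordered Gradient Approach

POG has three parts: an ordered summation, a predictor, and an outer iteration. Besides $L$, it takes a number $H\ge L$, which enters the upload bound only through a logarithm. Put

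$$J=\lceil\log_2M\rceil,\qquad \beta=\lceil3M^3H/L\rceil,\qquad \lambda=\log(2MH/L).$$

**Ordered summation.** In one *call*, worker $m$ holds $x_m\in\mathbb R^d$ and the server estimates $\sum_mx_m$. Let $\mathcal S$ be the set of workers that have not yet uploaded in this call. The following *round* is repeated.

1. Each $m\in\mathcal S$ has a prediction $p_m$, determined by earlier uploads, and a residual $u_m=x_m-p_m$. It starts a fresh independent exponential timer with rate $\|u_m\|$. A timer with rate zero never expires.
2. The server independently draws a deadline $D$ with density $2t$ on $(0,1)$.
3. If a timer expires before $D$, the first such worker sends $x_m$ and leaves $\mathcal S$. The server relays this *ordered upload*, and a new round begins.
4. Otherwise the server announces $D$. Each $m\in\mathcal S$ independently sends $x_m$ with probability $\pi_m=\min\{1,2\|u_m\|/D\}$. These are the *corrective uploads*, and they end the call.

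If $\mathcal C$ is the set of workers that send in step 4, the output is

$$v=\sum_{m\notin\mathcal S}x_m+\sum_{m\in\mathcal S}p_m+\sum_{m\in\mathcal C}\frac{u_m}{\pi_m}.\tag{4}$$

Sampling in proportion to norms is standard [11]. Here the deadline supplies the normalization, so the norms need not be collected.

*Lemma 1:* For any prediction rule, each worker uploads at most once per call. Conditionally on the inputs and the past,

$$\mathbb Ev=\sum_mx_m,\qquad \mathbb E\Big\|v-\sum_mx_m\Big\|^2\le1.$$

If the call has $n$ ordered uploads, the expected number of corrective uploads is at most $4\,\mathbb E(n+1)$.

*Proof:* Only workers in $\mathcal S$ send, so each sends at most once, and there are $n+1\le M+1$ rounds. Condition on the history at the start of a round and let $R=\sum_{m\in\mathcal S}\|u_m\|$. The round ends the call with probability

$$g(R)=\int_0^12te^{-Rt}\,dt.\tag{5}$$

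Given this event and $D$, the output (4) is unbiased. Its variance is $\sum_{m\in\mathcal S:\,\pi_m>0}(\pi_m^{-1}-1)\|u_m\|^2\le DR/2$. The contribution of the round to the mean squared error is therefore at most

$$\int_0^1Rt^2e^{-Rt}\,dt=g(R)-e^{-R}\le g(R).$$

Exactly one round ends the call, so these contributions have expected sum at most $1$. Similarly, a round contributes at most $\int_0^1(2R/t)\,2te^{-Rt}dt\le4$ expected corrective uploads. ∎

**Predictor.** We combine weighted majority [12], the metric median [13], branching experts [14] and online ridge regression [15].

An *expert* consists of a weight, a matrix $A=[a_1,\dots,a_M]\in\mathbb R^{r\times M}$, and a list of triples $(m,x_m,\mu_m)$ with $\mu_m>0$. For worker $m$ it predicts $\hat Ba_m$, where $\hat B\in\mathbb R^{d\times r}$ minimizes

$$F(B)=\frac{\|B\|_F^2}{\beta^2}+\sum_{j\text{ in the list}}\frac{\|x_j-Ba_j\|^2}{\mu_j^2}.\tag{6}$$

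An expert with $r=0$ predicts zero.

A *grid matrix* is a matrix whose entries are multiples of $1/(M\beta)$ in $[-1,1]$. Initially there is one expert for each $r\in\{0,\dots,M\}$ and each $r\times M$ grid matrix. Its weight is

$$w_r=2^{-r-1}(2M\beta+1)^{-rM},$$

so the total weight is at most $1$. Lists are emptied at the start of every call, while matrices and weights are retained.

The prediction $p_m$ is the center of a smallest closed ball that contains the predictions of experts holding more than half of the total weight. Ties are broken by a fixed rule. After an ordered upload by worker $m$, each expert compares its error $\mu_m=\|x_m-\hat Ba_m\|$ with $\|u_m\|>0$.

- If $\mu_m<\|u_m\|/2$, it *wins*, and its weight is multiplied by $3/2$.
- Otherwise it *loses* and is replaced by two copies, each with a quarter of its weight. One copy appends $(m,x_m,\mu_m)$ to its list and the other does not.

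The branching allows some expert to ignore every misleading upload. The next lemma shows that such an expert keeps a short list.

*Lemma 2:* Let $\|B_*\|_F\le\beta$. If every triple in an expert's list satisfies $\mu_m\ge2\|x_m-B_*a_m\|+1/M$, then the list has length at most

$$n_r=\tfrac43\big(1+r\log(1+\beta^2M^4)\big).$$

*Proof:* For $r=0$ we have $\mu_m=\|x_m\|$, so the list is empty. Let $r\ge1$ and put $V=\beta^{-2}I+\sum_{j\text{ in the list}}a_ja_j^\top/\mu_j^2$. Then

$$F(B)=\min F+\operatorname{tr}\big((B-\hat B)V(B-\hat B)^\top\big).$$

Suppose worker $m$ is appended, and let $\nu=a_m^\top V^{-1}a_m/\mu_m^2$. The determinant of $V$ is multiplied by $1+\nu$, and $\min F$ increases by

$$\frac{\|x_m-\hat Ba_m\|^2}{\mu_m^2+a_m^\top V^{-1}a_m}=\frac1{1+\nu}\ge1-\log(1+\nu).$$

After $n$ additions, we obtain

$$n-\log\det(\beta^2V)\le\min F\le F(B_*)\le1+n/4.$$

Since $n\le M$, $\|a_j\|^2\le M$ and $\mu_j\ge1/M$, every eigenvalue of $\beta^2V$ is at most $1+\beta^2M^4$. ∎

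*Lemma 3:* Fix an $r\times M$ grid matrix $A$, an integer $s\ge0$ and a number $\eta\ge0$. Run $T\ge1$ calls with one predictor, on inputs that may depend on the past. Suppose that at the start of each call there are a matrix $B_*$ and a set $\mathcal O$ of workers with

$$\|B_*\|_F\le\beta,\qquad|\mathcal O|\le s,\qquad\sum_{m\notin\mathcal O}\|x_m-B_*a_m\|\le\eta.\tag{7}$$

Both may change between calls. Then the expected total number of uploads is at most

$$C\big[Mr\lambda+T(1+r\lambda+s+\eta^2)\big].$$

*Proof:* First we show that the winners of an ordered upload hold at most half of the weight. There are finitely many experts, so otherwise a ball around $x_m$ of some radius $t<\|u_m\|/2$ would hold a strict majority. The ball defining $p_m$ would then have radius at most $t$, and the two balls would share a prediction. This gives $\|u_m\|\le2t$, a contradiction.

If the winners hold weight $w$ out of a total $W$, the new total is $3w/2+(W-w)/2\le W$. Thus the total weight never exceeds $1$.

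Call an ordered upload *good* if $\|u_m\|\ge4\|x_m-B_*a_m\|+2/M$, and *bad* otherwise. Follow the initial expert with matrix $A$. At each of its losses, pass to the appending copy if the upload is good, and to the other copy if it is bad. Let $n\le TM$ be the total number of ordered uploads and $n'$ the number of losses on this path. Then $w_r(3/2)^{n-n'}4^{-n'}\le1$, which gives

$$n\le5n'+3\log(1/w_r).\tag{8}$$

A loss at a good upload has $\mu_m\ge\|u_m\|/2\ge2\|x_m-B_*a_m\|+1/M$. By Lemma 2, there are at most $n_r$ such losses per call.

It remains to count bad uploads. Put $R_*=40\eta+20$. Every bad upload falls into at least one of three classes.

- *The sender is in $\mathcal O$.* This happens at most $s$ times per call.
- *The round has $R\le R_*$.* Restricting (5) to $t\le1/R_*$ shows that such a round ends the call with probability at least $1/(3R_*^2)$. Hence a call has at most $3R_*^2$ such rounds in expectation.
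- *The sender is outside $\mathcal O$ and $R>R_*$.* The index of the first exponential timer is independent of its expiry time. Given that an ordered upload occurs, its sender is therefore $m$ with probability $\|u_m\|/R$. By (7), the workers outside $\mathcal O$ whose upload would be bad have total residual norm at most $4\eta+2$. So the upload is bad and in this class with conditional probability at most $1/10$.

Consequently $\mathbb En'\le T(n_r+s+3R_*^2)+\mathbb En/10$. Substituting in (8) yields

$$\mathbb En\le10T(n_r+s+3R_*^2)+6\log(1/w_r).$$

By Lemma 1, the expected number of all uploads is at most $5\,\mathbb En+4T$. Finally, $n_r\le C(1+r\lambda)$ and $\log(1/w_r)\le C(1+Mr\lambda)$. ∎

**Outer iteration.** Gradient changes are estimated on dyadic time scales, a form of nested variance reduction [16]. If $2^J$ does not divide $k$, the *level* of $k$ is the integer $i<J$ for which $k/2^i$ is odd. For such $k$, put

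$$\sigma_k=\frac{L\|\theta^k-\theta^{k-2^i}\|}{3\cdot2^i\sqrt J},\qquad x_m=\frac{\nabla\mathcal L_m(\theta^k)-\nabla\mathcal L_m(\theta^{k-2^i})}{\sigma_k},\tag{9}$$

with $x_m=0$ if $\sigma_k=0$.

> **Algorithm 1** POG.
>
> **Input:** $\theta^0$, $L$ and $H\ge L$.
>
> **Initialize:** one predictor for each level $i=0,\dots,J-1$.
>
> **For** $k=0,1,2,\dots$
>
> 1. The server broadcasts $\theta^k$, and each worker computes its gradient.
> 2. If $2^J$ divides $k$, all workers upload their gradients and $\nabla^k=\nabla\mathcal L(\theta^k)$.
> 3. Otherwise let $i$ be the level of $k$. Run the ordered summation on (9) with predictor $i$ to obtain $v^k$, and set $\nabla^k=\nabla^{k-2^i}+\sigma_kv^k$.
> 4. Set $\theta^{k+1}=\theta^k-\nabla^k/L$.

## III. Convergence and Communication Analysis

Convergence needs only the hypothesis of [1].

*Assumption 1:* The sum $\mathcal L$ is $L$-smooth and bounded below.

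*Theorem 1:* Under Assumption 1, POG uses at most $M$ uploads in each iteration and satisfies

$$\mathbb E\sum_{k=0}^\infty\|\nabla\mathcal L(\theta^k)\|^2\le\frac83L\Delta.\tag{10}$$

In particular, $\min_{1\le k\le K}\|\nabla\mathcal L(\theta^k)\|^2=o(1/K)$ almost surely and in expectation.

*Proof:* The first claim follows from Lemma 1. Let $e^k=\nabla^k-\nabla\mathcal L(\theta^k)$. Smoothness gives

$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac{\|\nabla\mathcal L(\theta^k)\|^2}{2L}+\frac{\|e^k\|^2}{2L}.\tag{11}$$

If $2^J$ divides $k$, then $e^k=0$. If $k$ has level $i$, then $e^k=e^{k-2^i}+\xi^k$ with $\xi^k=\sigma_k(v^k-\sum_mx_m)$. By Lemma 1, $\xi^k$ has conditional mean zero and conditional second moment at most $\sigma_k^2$. Induction and the smoothness of $\mathcal L$ show that $\theta^k$, $\sigma_k$, $\xi^k$ and $\nabla^k$ are square integrable. Hence the $\xi^k$ are orthogonal in $L^2$.

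Unroll the recursion for $e^k$. A term $\xi^j$ of level $i$ occurs at most once, and only if $j\le k<j+2^i$. By (9) and the Cauchy–Schwarz inequality,

$$2^i\sigma_j^2\le\frac1{9J}\sum_{l=j-2^i}^{j-1}\|\nabla^l\|^2.$$

These ranges of $l$ are disjoint within each of the $J$ levels. Therefore

$$\sum_{k<K}\mathbb E\|e^k\|^2\le\frac19\sum_{k<K}\mathbb E\|\nabla^k\|^2.$$

Write $a^2$ for the left side and $b^2=\sum_{k<K}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2$. The triangle inequality gives $a\le(a+b)/3$, so $a\le b/2$. Summing (11) gives $b^2\le2L\Delta+a^2$, and (10) follows.

Finally, $K\min_{1\le k\le K}\|\nabla\mathcal L(\theta^k)\|^2\le2\sum_{k>K/2}\|\nabla\mathcal L(\theta^k)\|^2$. By (10), this tail tends to zero almost surely and in expectation. ∎

For comparison, inequality (21) of [1] bounds the sum in (10) for OG by $2ML\Delta$. To count uploads, we describe the local losses by a sequence of constants.

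*Assumption 2:* Let $q\ge0$ be an integer and let $\infty\ge\rho_0\ge\rho_1\ge\dots\ge\rho_M=0$. For each $s$ with $\rho_s<\infty$ there is a decomposition $\mathcal L_m=P_m+Q_m$, which may depend on $s$, with two properties.

1. The functions $P_1,\dots,P_M$ are $H$-smooth and span a space of dimension at most $\min\{q,s\}$.
2. For all $\theta,\theta'$, the sum of the $M-s$ smallest of the numbers $\|\nabla Q_m(\theta)-\nabla Q_m(\theta')\|$ is at most $\rho_s\|\theta-\theta'\|$.

The $s$ omitted workers may depend on $(\theta,\theta')$, and their changes may be arbitrarily large. Every problem satisfies Assumption 2 with $q=0$ and $\rho_s=\infty$ for $s<M$. POG uses neither $q$, the $\rho_s$, nor the decompositions, so the next bound holds for all valid choices at once.

*Theorem 2:* Under Assumptions 1 and 2, the number $U_K$ of uploads in the first $K$ iterations satisfies

$$\mathbb EU_K\le M+C\lambda^2\Big(Mq+\frac\Gamma LK\Big),\tag{12}$$

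where $\Gamma$ is defined in (3). If $\epsilon^2\le L\Delta$ and $K=\lceil3L\Delta/\epsilon^2\rceil$, then a uniformly chosen $\hat\theta\in\{\theta^0,\dots,\theta^{K-1}\}$ has $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$, and

$$\mathbb EU_K\le M+C\lambda^2\big(Mq+\Gamma\Delta/\epsilon^2\big).$$

*Proof:* The iterations divisible by $2^J$ cost $M\lceil K/2^J\rceil\le M+K$ uploads.

Fix a level $i$. It makes at most $K/2^i$ calls. Let $s$ be the least integer in $\{0,\dots,M\}$ with

$$4^i\rho_s^2/L^2\le s+1.\tag{13}$$

It exists because $\rho_M=0$. If $s\ge1$, minimality gives $s<4^i\rho_{s-1}^2/L^2$, so $2^{-i}s\le\min\{s,\sqrt s\rho_{s-1}/L\}$. In all cases,

$$2^{-i}(s+1)\le\Gamma/L.\tag{14}$$

Take the decomposition for this $s$, and let $r\le\min\{q,s\}$ be the dimension of the span of the $P_m$. Choose $r$ of these functions, $P_{m_1},\dots,P_{m_r}$, whose determinant in a fixed basis of the span has the largest absolute value. By Cramer's rule, $P_m=\sum_j\alpha_{jm}P_{m_j}$ with $|\alpha_{jm}|\le1$. Round $(\alpha_{jm})$ to a grid matrix $A$. For $r=0$ these matrices are empty.

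Consider a call at iteration $k$ of level $i$ with $\sigma_k>0$. Let $B_*$ have columns

$$\big(\nabla P_{m_j}(\theta^k)-\nabla P_{m_j}(\theta^{k-2^i})\big)/\sigma_k,\qquad j=1,\dots,r.$$

Each has norm at most $3\cdot2^i\sqrt JH/L\le3M^2H/L$, so the column norms sum to at most $\beta$. Thus $\|B_*\|_F\le\beta$, and the rounding changes each $B_*a_m$ by at most $1/M$.

Let $\mathcal O$ consist of the $s$ workers with the largest changes of $\nabla Q_m$. Then (7) holds with

$$\eta=1+3\cdot2^i\sqrt J\rho_s/L.$$

If $\sigma_k=0$, it holds with $B_*=0$.

By (13) and $J\le C\lambda$, we have $1+r\lambda+s+\eta^2\le C\lambda(s+1)$. Lemma 3 and (14) now bound the expected cost of level $i$ by $C\lambda(Mq+K\Gamma/L)$. Summing over the $J$ levels proves (12). The remaining claims follow from (10) and (12). ∎

For $q=0$ the proof uses only experts with $r=0$. In that case Theorem 2 also holds with $p_m=0$, and no experts need to be stored.

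We next show that $\Gamma$ cannot be improved. Start at $\theta^0=0$, and call a coordinate *revealed* once it is nonzero in some upload. Adapting [17], we call a protocol *zero-respecting* if:

- all evaluation points and the output are supported on revealed coordinates, and
- each upload is a linear combination of the sender's gradients and earlier uploads.

Any randomized rule may decide who sends and when. GD, OG, PAGE and POG are zero-respecting. For POG, note that the center of a smallest enclosing ball lies in the convex hull of the enclosed points.

We use the following function of [17], with the constants of [18, Lemma 2]:

$$F_N(z)=\sum_{j=1}^Nh(z_{j-1},z_j),\qquad z_0=1,\qquad h(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v).$$

Here $\Phi(v)=\sqrt e\int_{-\infty}^ve^{-t^2/2}dt$. Also $\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$, and $\Psi(u)=0$ otherwise. The following facts are known.

- The function $h$ and its first two derivatives are bounded, and they vanish for $|u|\le1/2$.
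- $F_N$ is $152$-smooth, and $F_N(0)-\inf F_N\le12N$.
- $\|\nabla F_N(z)\|>1$ whenever $z_N=0$.
- If $z$ is supported on the first $j-1$ coordinates, then $\nabla F_N(z)$ is supported on the first $j$.

*Theorem 3:* Fix $L,\Delta>0$ and $\rho_0\ge\dots\ge\rho_M=0$ with $\rho_0\ge L$. Let $\epsilon^2\le cL\Delta/M$. There is a problem with initial gap at most $\Delta$ that satisfies Assumptions 1 and 2 for every $q$ and $H$, and on which every zero-respecting protocol with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$ makes at least $c\Gamma\Delta/\epsilon^2$ expected uploads.

The condition $\rho_0\ge L$ is a normalization, since Assumption 2 makes $\mathcal L$ a $\rho_0$-smooth function.

*Proof:* We use separate chains, as in [4]. Let $s$ attain the maximum in (3), and put $\ell=\min\{L,\rho_{s-1}/\sqrt s\}$. Since $\rho_0\ge L$, we have $s\ell=\Gamma-L\ge L$. Hence $s\ell\ge\Gamma/2$ and $\ell\ge L/M$. Set

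$$b=\frac{304\,\epsilon}{\ell\sqrt s},\qquad N=\Big\lfloor\frac{\ell\Delta}{7296\,\epsilon^2}\Big\rfloor\ge1.\tag{15}$$

Split $\theta$ into blocks $\theta_1,\dots,\theta_s\in\mathbb R^N$. Let $\mathcal L_m(\theta)=(\ell b^2/152)F_N(\theta_m/b)$ for $m\le s$, and $\mathcal L_m=0$ otherwise.

The sum is $\ell$-smooth, and its gap is at most $12sN\ell b^2/152\le\Delta$. At most $s$ gradients change between any two points, and the norms of these changes sum to at most $\sqrt s\ell\|\theta-\theta'\|\le\rho_{s-1}\|\theta-\theta'\|$. So Assumption 2 holds with $P_m=0$.

An upload can reveal only the next coordinate of the sender's block. After fewer than $sN/2$ uploads, more than $s/2$ blocks of the output have last coordinate zero. In that case

$$\|\nabla\mathcal L(\hat\theta)\|^2>\frac s2\Big(\frac{\ell b}{152}\Big)^2=2\epsilon^2.$$

This event has probability at most $1/2$. The expected number of uploads is therefore at least $sN/4\ge c\Gamma\Delta/\epsilon^2$. ∎

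For every sequence $(\rho_s)$ and all sufficiently small $\epsilon$, Theorems 2 and 3 thus agree within a factor $O(\lambda^2)$. We do not claim that the additive term $Mq$ is optimal.

## IV. Examples and Comparisons

We first recover (2), taking $H=L$. Let $\Lambda\le\sum_mL_m$ be the least constant with

$$\sum_m\|\nabla\mathcal L_m(\theta)-\nabla\mathcal L_m(\theta')\|\le\Lambda\|\theta-\theta'\|.$$

The choice $P_m=0$ gives $q=0$ and $\Gamma\le L+\sqrt M\Lambda$. The choice $P_m=\mathcal L/M$ gives $q=1$ and, by the Cauchy–Schwarz inequality, allows $\rho_s=\delta$ for $1\le s<M$. Then $\Gamma\le2L+\sqrt M\delta$. Hence POG attains (2) within a factor $O(\log^2M)$, without knowing $\delta$ or the $L_m$.

Next suppose that each $M\mathcal L_m$ is an unknown convex combination of $p\le M$ unknown $L$-smooth functions. This models workers with different class proportions. We may take $q=p$, $\rho_s=L$ for $s<p$, and $\rho_s=0$ for $s\ge p$. Then $\Gamma\le(1+\sqrt p)L$, whereas the coefficient in (2) can be of order $\sqrt ML$ already for $p=2$.

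Now add private terms to these losses, such that at each point at most $p$ of them have a nonzero gradient and Assumption 1 still holds. Then $\rho_s=0$ is valid for $s\ge2p$, so $\Gamma\le(2p+1)L$. Under ordering, the exceptional workers identify themselves. A polling server has to search for them, and the next theorem shows that this search can cost as much as GD.

Formally, a polling protocol repeatedly selects a worker and a point, using past replies and its own randomness. It receives the local value and gradient at the cost of one upload.

*Theorem 4:* Let $\epsilon^2\le cL\Delta$. The problems below satisfy Assumptions 1 and 2 with gap at most $\Delta$, $q=1$, $H\le CL$ and $\Gamma\le3L$. POG therefore solves them with $O\big((M+L\Delta/\epsilon^2)\log^2M\big)$ expected uploads.

(a) There is a family of such problems with the following property. Any zero-respecting polling protocol that achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$ on all of them makes at least $cML\Delta/\epsilon^2$ expected uploads on one of them.

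(b) There is such a problem, with $d=1$ and identical workers, on which OG makes at least $cML\Delta/\epsilon^2$ uploads before reaching gradient norm $\epsilon$.

*Proof of (a):* We isolate the current link of the chain with a smooth gate, an idea used in [18]. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Define

$$\phi_j(z)=h(z_{j-1},z_j)\,\chi\Big(\sum_{l\ge j}z_l^2\Big).$$

Both factors and their first two derivatives are bounded by absolute constants, so $\phi_j$ is $C$-smooth. Its gradient can be nonzero only if $|z_{j-1}|>1/2$ and $\sum_{l\ge j}z_l^2<1/4$. At any $z$ this holds for at most one $j$. Thus at most two of the $\nabla\phi_j$ differ between any two points, and every partial sum of the $\phi_j$ is $2C$-smooth.

Draw owners $o_1,\dots,o_N$ independently and uniformly from the workers. Give worker $m$ the function

$$\frac1M\Big(F_N-\sum_j\phi_j\Big)+\sum_{j:\,o_j=m}\phi_j.\tag{16}$$

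These functions sum to $F_N$. Rescale them as in the proof of Theorem 3, with $s=1$ and $\ell=L$ in (15). Taking the first term of (16) as $P_m$ verifies Assumption 2 with $q=1$, $H\le CL$ and $\rho_s=0$ for $s\ge2$. Hence $\Gamma\le3L$.

Let *stage $j$* be the period in which exactly the first $j-1$ coordinates are revealed, and let $z$ be a query in this stage.

- For $l>j$, both $h(z_{l-1},z_l)$ and $\phi_l$ vanish near $z$.
- The difference $h(z_{j-1},z_j)-\phi_j$ vanishes near $z$.
- For $l<j$, both $h(z_{l-1},z_l)$ and $\phi_l$ have zero partial derivatives at $z$ in coordinates $j,\dots,N$.

So only worker $o_j$ can end stage $j$, and it can reveal only coordinate $j$. Moreover, until $o_j$ is polled in stage $j$, all replies are the same as if $\phi_j$ had no owner. The probability that stage $j$ is completed within $M/4$ polls is therefore at most $1/4$.

If some stage is not completed, the squared gradient norm at the output exceeds $4\epsilon^2$. Each stage is thus completed with probability at least $3/4$, and it contains more than $M/4$ polls with probability at least $1/2$. The expected total is at least $MN/8$, and some fixed choice of owners attains this bound.

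*Proof of (b):* Put $b=20\epsilon/L$ and $n=\lfloor L\Delta/(1600\epsilon^2)\rfloor-1$. Let $-\mathcal L'$ be the following continuous piecewise linear function.

- On $(-\infty,0]$ it equals $2\epsilon$.
- On $[0,4nb]$ it has period $4b$. It equals $2\epsilon$ on $[0,b]$ and $20\epsilon$ on $[2b,3b]$, and it is linear on $[b,2b]$ and $[3b,4b]$.
- It then falls to zero over a length $b$ and stays there.

Then $\mathcal L$ is $L$-smooth, with gap at most $20\epsilon(4n+1)b\le\Delta$. Let $\mathcal L_m=\mathcal L/M$, so that $q=1$, $H=L$ and $\rho_1=0$ are valid. Start OG at $0$ with stored gradients evaluated there, and break ties arbitrarily.

Let $\nabla^k$ now denote the sum of the gradients stored by OG, and let $t$ be the fraction of silent workers. The stopping rule (17) of [1] gives

$$|\mathcal L'(\theta^k)-\nabla^k|\le\frac{\sqrt t}{1+\sqrt t}\,|\nabla^k|\le\frac12|\nabla^k|.\tag{17}$$

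Until the iterates pass $4nb$, the number $-\nabla^k$ is an average of $M$ values in $[2\epsilon,20\epsilon]$. So the iterates move right by at most $b$ per step, visit every plateau, and have $|\mathcal L'|\ge2\epsilon$.

By (17), $|\nabla^k|\le4\epsilon$ on a low plateau and $|\nabla^k|\ge40\epsilon/3$ on a high one. One upload changes $\nabla^k$ by at most $18\epsilon/M$. Each of the $n$ periods therefore costs more than $M/2$ uploads. ∎

The problems in (a) also have $\Lambda\le CL$. Even the version of POG with $p_m=0$, which needs no experts, therefore beats zero-respecting polling on them by a factor of order at least $\sqrt M/\log^2M$ for small $\epsilon$.

## V. Conclusion

Ordering the workers by randomized prediction errors preserves the $o(1/K)$ rate of OG under the original assumption. It also gives an upload bound with leading term $\Gamma\Delta/\epsilon^2$, which is optimal up to logarithms among zero-respecting protocols. The saving over OG and over zero-respecting polling can reach a factor of order $M/\log^2M$. It remains open whether the general predictor can be replaced by a polynomial-time one, and whether the logarithms and the term $Mq$ are necessary.
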